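\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\mes{\operatorname{mes}}
\def\eqD{\overset{D}{=}}
\newcommand{\step}[1]{\vspace{2mm}\noindent{\bf Step #1:}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{ex*}{Example}

\begin{document}

\title{Can random projections of points \\ on a sphere repel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random projection of any $n\geq3$ points on a high-dimensional sphere, the
expected number of small gaps near a given level is at least a constant times
that for independent samples. A stationary ergodic process of full intensity is
a local limit of such projections if and only if it is a limit of Poisson
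cluster processes with Gaussian clusters and the same intensity. In contrast, if
the projection is magnified by a divergent factor $o(n)$ instead of $n$, every
stationary reflection-invariant process occurs, including the sine process.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be unit vectors in $\RR^d$, and let $U$ be uniformly
distributed on $S^{d-1}$. For a fixed level $a\in\RR$, put
\[ \Theta=\sqrt d\,U~,\qquad X_j=\<x_j,\Theta\>~,\qquad
   \xi_a=\sum_{j=1}^n\delta_{n(X_j-a)}~. \]
As $n,d\to\infty$, the intensity of the point process $\xi_a$ tends to
$\phi(a)=(2\pi)^{-1/2}e^{-a^2/2}$. Benjamini, Schramm and Sodin \cite{BSS}
showed that $\xi_a$ is asymptotically Poisson when the $x_j$ satisfy a
separation condition. By placing the $x_j$ close together, it is easy to make
the points of $\xi_a$ attract one another. We ask whether they can be made to
{\em repel}, as the eigenvalues of a random matrix do.

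Note that $(\xi_a(I)-1)_+$ is the number of gaps between consecutive points of
$\xi_a$ that lie in the interval $I$.

\begin{thm}\label{t:gap}
For every $a\in\RR$ there are $c>0$ and $d_0$ such that, for all $d\geq d_0$,
$n\geq3$, and $x_1,\dots,x_n\in S^{d-1}$,
\[ \EE\big(\xi_a[-s,s]-1\big)_+\geq c\,s^2~,\qquad 0<s\leq1~. \]
\end{thm}

The order $s^2$ is that of the Poisson process; the sine process has $s^4$.

Call $\xi$ a {\em limit at level $a$} if $\xi_a\to\xi$ in distribution (for the
vague topology) along some sequence of configurations with $n,d\to\infty$.
Multiple points are allowed throughout. A {\em Gaussian cluster process} is
obtained from a homogeneous Poisson process by replacing each point $t$,
independently, with $t+g_1,\dots,t+g_k$. Here $k\geq1$ is random with finite
mean, and $(g_1,\dots,g_k)$ is centred Gaussian, conditionally on $k$ and on a
random covariance matrix. The Palm version of a stationary process $\xi$, that
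is, $\xi$ seen from a typical point, is denoted by $\xi^0$. We refer to
Kallenberg \cite{K} for background.

\begin{thm}\label{t:erg}
A stationary ergodic point process $\xi$ of intensity $\phi(a)$ is a limit at
level $a$ if and only if it is a limit in distribution of Gaussian cluster
processes of intensity $\phi(a)$. In that case $\xi$ is infinitely divisible,
and
\begin{equation}\label{eq:palm}
\xi^0\eqD\xi+Z~,\qquad\text{$Z$ independent of $\xi$,}
\end{equation}
where $Z=\sum_k\delta_{g_k}$, and $g_1=0,g_2,\dots$ is a finite or infinite
sequence that is centred Gaussian given its length and a random covariance. In
particular, $\PP\{\xi(I)=0\}\geq e^{-\phi(a)\mes I}$ for every bounded Borel set
$I$.
\end{thm}

Nothing is assumed here about the $x_j$. The assumption on the intensity says
that only a negligible part of the mean of $\xi_a$ comes from rare directions.
If almost all of it may come from rare directions, the answer to our question is
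reversed.

\begin{thm}\label{t:any}
Let $a\in\RR$, let $m=m(n)\to\infty$ with $m=o(n)$, and let $\eta$ be a
stationary point process whose law is invariant under $t\mapsto-t$. There are
$d=d(n)\to\infty$ and configurations $x_1,\dots,x_n\in S^{d-1}$ for which
\[ \sum_{j=1}^n\delta_{m(X_j-a)}\overset{D}{\longrightarrow}\eta~. \]
\end{thm}

Thus, for most directions, the projection near $a$ can look like a sample of the
sine process, or like an arithmetic progression with a prescribed step.

\begin{ex*}
Ergodicity is needed in Theorem~\ref{t:erg}. For
\[ x_j=(\cos(\pi j/n),\sin(\pi j/n),0,\dots,0)~, \]
the process $\xi_0$ tends to a uniformly shifted lattice of step $\pi|G|$, with
$G$ standard Gaussian in $\RR^2$. This limit has intensity $\phi(0)$ and is not
infinitely divisible.
\end{ex*}

\section{Proof of Theorem~\ref{t:gap}}\label{s:gap}

We use a covering lemma for zones on $S^2$. Fix $\beta\in(0,1)$ and $w\in(0,1]$,
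and call $p\in\RR^3$ {\em regular} if $|a|+w+\beta\leq|p|\leq1/\beta$.

\begin{lemma}\label{l:zones}
There are $C_0\geq1$ and $C_1$, depending only on $\beta$, with the following
property. Given at most $n$ regular vectors $p_j$ and a number $K\geq nw$, let
\[ T_j=\{\omega\in S^2:|\<p_j,\omega\>-a|\leq w\}~,\qquad N=\sum_j\1_{T_j}~. \]
Call $(i,j)$ {\em exceptional} if $N>C_0K$ at some point of $T_i\cap T_j$. Then
the number of exceptional pairs is at most $C_1Kw^{-2}\int_{S^2}(N-K)_+$.
\end{lemma}

\begin{proof}
Let $B(\omega,r)$ be the cap of radius $r$ about $\omega$, and let $D(\omega,r)$
be the number of zones $T_j$ that meet it. Each zone has width at least
$2\beta w$, and each of its parallels has radius at least $\beta$. Hence, for
$w\leq r\leq1$, a zone that meets $B(\omega,r)$ covers an area of at least
$\beta^2rw/2$ in $B(\omega,2r)$. Set $C_0=16\pi/\beta^2$.

If $N(\omega)>C_0K$, let $r=r(\omega)$ be the largest of the numbers
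$w,2w,4w,\dots$ for which $D(\omega,r)>C_0Kr/w$. Since $D\leq n\leq K/w$, we
have $r<1$. The integral of $N$ over $B(\omega,2r)$ is then at least $8\pi Kr^2$,
and the area of this cap is at most $4\pi r^2$. Therefore
\[ \int_{B(\omega,2r)}(N-K)_+\geq4\pi Kr^2~. \]
By Vitali's lemma, there are disjoint caps $B(\omega_\alpha,2r_\alpha)$ of this
kind such that the $B(\omega_\alpha,10r_\alpha)$ cover $\{N>C_0K\}$. The two
zones of an exceptional pair meet a common cap of this cover. By the maximality
of $r_\alpha$, the number of such pairs is at most
\[ \sum_\alpha D(\omega_\alpha,16r_\alpha)^2
   \leq\frac{(16C_0K)^2}{w^2}\sum_\alpha r_\alpha^2
   \leq\frac{C_1K}{w^2}\int(N-K)_+~. \qedhere \]
\end{proof}

Complete $U$ to a uniformly random orthonormal triple $U,U',U''$, and set
\[ p(x)=\sqrt d\,\big(\<x,U\>,\<x,U'\>,\<x,U''\>\big)~,\qquad
   p_j=p(x_j)~,\qquad \rho_{ij}=\<x_i,x_j\>~. \]
We always apply the lemma to those $p_j$ that are regular. The joint law of the
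$p_j$ is invariant under rotations of $\RR^3$, and the first coordinate of $p_j$
is $X_j$. Hence
\begin{equation}\label{eq:rot}
\EE\int_{S^2}(N-K)_+\leq4\pi\,\EE\big(\xi_a[-nw,nw]-K\big)_+~.
\end{equation}

Now take $w=s/n$, $K=1$, $\beta=1/(4|a|+6)$. Say that a pair $i<j$ {\em crosses}
if $p_i,p_j$ are regular and $\<p_i,\omega\>=\<p_j,\omega\>=a$ for some
$\omega\in S^2$.

\step{1} The expected number of crossing pairs is at least $c(a)n^2$. Indeed,
among any three unit vectors, two have inner product at least $-1/2$, so at
least a third of all pairs have $\rho_{ij}\geq-1/2$. For such a pair, write
$x_i,x_j=e\cos\alpha\pm e'\sin\alpha$, with $e,e'$ orthonormal and
$0\leq\alpha\leq\pi/3$. The law of $(p(e),p(e'))$ depends only on $d$, and tends
to the standard Gaussian law on $\RR^6$. Thus, for $d\geq d_0$, the following
event has probability bounded below: both vectors are shorter than $2|a|+3$, and
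the component of $p(e)$ orthogonal to $p(e')$ is longer than $2|a|+2$.

On this event, the functions $\<p_i,\omega\>$ and $\<p_j,\omega\>$ coincide on
the great circle $\omega\perp p(e')$, and take there all values in
$[-|a|-1,|a|+1]$. Also $|p_i|,|p_j|\leq1/\beta$. So the pair crosses.

\step{2} For a crossing pair, $T_i\cap T_j$ contains a cap of radius $\beta w$.
The sum of the areas of $T_i\cap T_j$ over non-exceptional pairs $i<j$ is at
most
\[ \int_{\{N\leq C_0\}}\binom N2\leq C_0\int(N-1)_+~. \]
Adding the exceptional pairs, we find that at most $C(a)w^{-2}\int(N-1)_+$ pairs
cross. Take expectations and use (\ref{eq:rot}) and Step~1. \qed

\section{Proof of Theorem~\ref{t:erg}}

Put $\lambda=\phi(a)$, write $\eta(f)=\int f\,d\eta$, and let $\theta_t$ move
every point by $-t$. The Palm version of a stationary process $\eta$ of
intensity $\lambda$ is defined by
\[ \EE\int F(t,\theta_t\eta)\,\eta(dt)=\lambda\int\EE F(t,\eta^0)\,dt~,
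   \qquad F\geq0~. \]
We use two standard facts \cite{K,MKM}. A translation-invariant event that is
almost sure for $\eta$ is almost sure for $\eta^0$. A Poisson cluster process
satisfies (\ref{eq:palm}), with $Z$ a size-biased cluster seen from a uniformly
chosen point of it. The next lemma is also classical.

\begin{lemma}\label{l:lap}
If a stationary process $\xi$ of intensity $\lambda$ satisfies (\ref{eq:palm})
for some point process $Z$, then, for bounded $f\geq0$ with compact support,
\[ \log\EE e^{-\xi(f)}
   =-\lambda\int_0^1\!\!\int f(t)\,\EE e^{-uZ(f(t+\cdot))}\,dt\,du~. \]
In particular, the law of $\xi$ depends continuously on the law of $Z$.
\end{lemma}

\begin{proof}
By the definition of $\xi^0$,
\[ -\frac{d}{du}\EE e^{-u\xi(f)}
   =\lambda\int f(t)\,\EE e^{-u\xi^0(f(t+\cdot))}\,dt~. \]
Apply (\ref{eq:palm}) and stationarity, divide by $\EE e^{-u\xi(f)}$, and
integrate in $u$.
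\end{proof}

In Steps 1--5 we assume that $\xi_a\to\xi$, with $\xi$ stationary and ergodic of
intensity $\lambda$, and we pass to subsequences freely. In a {\em double limit},
$n\to\infty$ first and the other parameter tends to infinity afterwards.

Let $N_L=\xi_a[-L,L]$. It converges to $\xi[-L,L]$ in distribution, and the
means converge as well, so it is uniformly integrable for fixed $L$. By the
ergodic theorem,
\begin{equation}\label{eq:L1}
\lim_{L\to\infty}\lim_{n\to\infty}\EE\Big|\frac{N_L}{2L}-\lambda\Big|=0~.
\end{equation}

\step{1} Most pairs are almost orthogonal: for every $\eps>0$,
\begin{equation}\label{eq:df}
\#\{(i,j):|\rho_{ij}|>\eps\}=o(n^2)~.
\end{equation}
Consider the Hermite polynomials $h_2(x)=x^2-1$ and $h_4(x)=x^4-6x^2+3$. For
$k\in\{2,4\}$, put $H=n^{-1}\sum_jh_k(X_j)$ and $f=N_L/(2L)$. Given $X_i=b$,
\begin{equation}\label{eq:cond}
X_j\eqD\rho_{ij}b+\sqrt{1-\rho_{ij}^2}\,\sqrt{d-b^2}\;u~,
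\end{equation}
where $u$ is a coordinate of a uniform point of $S^{d-2}$. Hence
$\EE[h_k(X_j)\,|\,X_i=b]=\rho_{ij}^kh_k(a)+o(1)$, uniformly in $i,j$ and
$|b-a|\leq L/n$, and the conditional second moments are bounded. Also
$\EE H\to0$. Consequently
\[ \EE(f-\lambda)H=\lambda h_k(a)\,n^{-2}\sum_{i,j}\rho_{ij}^k+o(1)~,
   \qquad\EE(f+\lambda)H^2\leq C+o(1)~, \]
with $C$ independent of $L$. But
$|\EE(f-\lambda)H|^2\leq\EE|f-\lambda|\cdot\EE(f+\lambda)H^2$, so (\ref{eq:L1})
gives $h_k(a)\,n^{-2}\sum\rho_{ij}^k\to0$. Since $h_2$ and $h_4$ have no common
zero, (\ref{eq:df}) follows.

\step{2} Among the $N_L^2$ ordered pairs of indices whose points fall in
$[-L,L]$, let $M_L$ count those with $|\rho_{ij}|\leq1/2$. We claim that, in the
double limit,
\begin{equation}\label{eq:far}
(N_L^2-M_L)/L^2\to0\quad\text{in probability.}
\end{equation}
The density of $(X_i,X_j)$ approaches the Gaussian density with correlation
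$\rho_{ij}$, uniformly on compact sets and in $|\rho_{ij}|\leq1/2$ (see the
explicit formula in \cite[Lemma~1]{BSS}). By (\ref{eq:df}),
$\EE M_L\to(2\lambda L)^2$. We must show that no appreciable part of this mean
comes from rare events.

Fix $\beta$, take $w=L/n$ and $K=L$ in Lemma~\ref{l:zones}, and let
$\omega_0=(1,0,0)$. Divide the pairs counted by $M_L$ into three classes.

(i) One of $p_i,p_j$ is not regular, or $|\det(p_i,p_j,\omega_0)|<\beta$. Given
$U$, the last two coordinates of $p_i$ and of $p_j$ form an asymptotically
Gaussian vector in $\RR^4$, which is uniformly non-degenerate since
$|\rho_{ij}|\leq1/2$. So the expected size of this class is at most
$(\eps(\beta)+o(1))L^2$, where $\eps(\beta)\to0$ as $\beta\to0$.

(ii) The pair is not in (i), and is exceptional. The map
$\omega\mapsto(\<p_i,\omega\>,\<p_j,\omega\>)$ on $S^2$ is at most two-to-one,
and has Jacobian $|\det(p_i,p_j,\omega)|$. The part of $T_i\cap T_j$ where the
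Jacobian is at least $\beta$ therefore has area at most $8w^2/\beta$. By
rotational invariance, we may replace $\omega_0$ with a uniform point of $S^2$.
Lemma~\ref{l:zones} and (\ref{eq:rot}) then bound the expected size of this
class by $C(\beta)\,L\,\EE(N_L-L)_+$. This is $o(L^2)$ in the double limit, by
(\ref{eq:L1}) and because $2\lambda<1$.

(iii) All other pairs. If there is one, then $N(\omega_0)\leq C_0L$. So this
class has at most $B=(C_0L)^2$ elements.

It follows that $\EE\min(M_L,B)\geq(4\lambda^2-\eps(\beta)-o(1))L^2$. On the
other hand, (\ref{eq:L1}) gives $\EE\min(N_L^2,B)=(4\lambda^2+o(1))L^2$ and
$\PP\{N_L^2>B\}\to0$. Since $M_L\leq N_L^2$ and $\beta$ is arbitrary, Markov's
inequality yields (\ref{eq:far}).

\step{3} We now prove (\ref{eq:palm}). Let $J$ be uniform in $\{1,\dots,n\}$,
let $W$ be a uniform unit vector in $x_J^\perp$, and put
\[ \Theta_t=(a+t/n)\,x_J+\sqrt{d-(a+t/n)^2}\;W~. \]
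This is $\Theta$ conditioned on $X_J=a+t/n$. Write $\rho_l=\rho_{Jl}$ and
$t_l=n\<x_l-x_J,\Theta_0\>$. The coefficients of $W$ in $\Theta_t$ and in
$\Theta_0$ have ratio $1+O(1/(nd))$. Hence, uniformly in $l$ and in bounded $t$,
\begin{equation}\label{eq:move}
n\<x_l-x_J,\Theta_t\>=(1+o(1))\,t_l+(\rho_l-1)t+o(1)~.
\end{equation}
Let $\xi^{(t)}$ be the point process formed by these $n$ numbers. For a bounded
interval $I$ and a bounded continuous $F$, uniform integrability gives
\begin{equation}\label{eq:conv}
\lambda\int_I\EE F(\xi^{(t)})\,dt
 =\EE\int_IF(\theta_t\xi_a)\,\xi_a(dt)+o(1)
 \longrightarrow\lambda\mes I\cdot\EE F(\xi^0)~.
\end{equation}
By (\ref{eq:move}) and (\ref{eq:conv}), $\xi^{(0)}=\sum\delta_{t_l}$ is tight.
Write it as $Z_n+\zeta_n+Z_n^-$, according to whether $\rho_l>1/2$,
$|\rho_l|\leq1/2$, or $\rho_l<-1/2$. We may assume that this triple converges in
distribution to $(Z,\zeta,Z^-)$.

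By (\ref{eq:cond}) and (\ref{eq:df}), the expected number of $l$ with
$t_l\in I$ and $\eps<|\rho_l|<1-\eps$ tends to zero. So the factor $\rho_l-1$ in
(\ref{eq:move}) may be replaced by $0$, $-1$, $-2$ in the three groups, and we
obtain
\begin{equation}\label{eq:three}
\xi^0\eqD Z+\theta_t\zeta+\theta_{2t}Z^-
\end{equation}
for an independent $t$, uniform in any bounded interval. Shrinking the interval
to $0$, we see that $\xi^*=Z+\zeta+Z^-$ has the law of $\xi^0$.

Next, we claim that
\begin{equation}\label{eq:zero}
(Z+Z^-)[-T,T]/T\to0\quad\text{in probability, as $T\to\infty$.}
\end{equation}
Let $Q_T$ count the indices $i$ whose point in $\xi_a$ lies in $[-T,T]$, and for
which more than $\eps T$ indices $j$ with $|\rho_{ij}|>1/2$ have their points in
$[-3T,3T]$. Then
\[ Q_T\leq\min\big(N_T,\ (N_{3T}^2-M_{3T})/(\eps T)\big)~, \]
so $\EE Q_T=o(T)$ in the double limit, by (\ref{eq:L1}) and (\ref{eq:far}). By
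(\ref{eq:move}),
\[ \EE Q_T\geq(2\lambda T+o(1))\,\PP\{(Z_n+Z_n^-)[-T,T]>\eps T\}~, \]
and (\ref{eq:zero}) follows.

Take $t$ uniform in $[0,T]$ in (\ref{eq:three}), and let $T\to\infty$. By
(\ref{eq:zero}), the probability that $\theta_tZ$, $\theta_tZ^-$, or
$\theta_{2t}Z^-$ meets a given bounded set tends to zero. Hence, for continuous
$f\geq0$ with compact support,
\[ \EE e^{-\xi^0(f)}
 =\lim_{T\to\infty}\EE\Big[e^{-Z(f)}\,\frac1T\int_0^Te^{-(\theta_t\xi^*)(f)}dt\Big]
 =\EE e^{-Z(f)}\;\EE e^{-\xi(f)}~. \]
In the last equality we used the ergodic theorem, whose conclusion holds almost
surely for the Palm version $\xi^*$. This proves (\ref{eq:palm}). As $Z$ has a
point at $0$, Lemma~\ref{l:lap} gives
$\log\EE e^{-\xi(f)}\geq-\lambda\int(1-e^{-f})$. Taking $f=u\1_I$ and
$u\to\infty$, we get the bound on $\PP\{\xi(I)=0\}$.

\step{4} Only points at distance $O(1/n)$ from $x_J$ contribute to $Z$. More
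precisely, let $V_R=\{l:n|x_l-x_J|\leq R\}$. We claim that, for every $A$,
\begin{equation}\label{eq:near}
\lim_{R\to\infty}\limsup_{n\to\infty}
\PP\{\exists\,l\notin V_R:\ \rho_l>1/2,\ |t_l|\leq A\}=0~.
\end{equation}
The reason is that a more distant point is equally likely to appear anywhere,
which is incompatible with (\ref{eq:zero}).

Suppose that (\ref{eq:near}) fails. Then there are $R_n\to\infty$ such that the
part $Y_n$ of $Z_n$ indexed by $l\notin V_{R_n}$ converges, jointly with the
triple above, to some $Y\leq Z$ with $\PP\{Y\neq0\}>0$. For the rest of this
step we consider only these indices. Put
\[ v_l=n(x_l-\rho_lx_J)~,\qquad b_l=-na(1-\rho_l)~,\qquad
   \Gamma=\sqrt{d-a^2}\,W~. \]
Then $t_l=b_l+\<v_l,\Gamma\>$, $|b_l|\leq|a||v_l|$, and $|v_l|\geq R_n/2$. Given
$J$, order the indices by increasing $|v_l|$. Call $l$ a {\em $\kappa$-leader}
if $|t_k-t_l|>\kappa$ for all $k<l$.

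Choose $A$ and an integer $K$ such that the event
$\{Y(-A,A)\geq1,\ Y(I)\leq K\}$, where $I=[-A-1,A+1]$, has probability $3p>0$.
For large $n$, the same event for $Y_n$ has probability at least $2p$. Put
$\kappa=1/(2K)$. On this event there is a $2\kappa$-leader in $I$: start from a
point in $(-A,A)$, and pass to an earlier point within distance $2\kappa$ as
long as this is possible. The procedure stops in fewer than $K$ moves.

Fix a large $S$, write $\Delta_k=t_k-t_l$, and let $E_l$ be the event that
$t_l\in I$, that $l$ is a $2\kappa$-leader, and that
\begin{equation}\label{eq:harm}
\sum_{k<l:\ 2\kappa<\Delta_k\leq3S}\frac1{\Delta_k}\leq\frac{\log S}{24\kappa}~.
\end{equation}
For $t_l\in I$, the sum is at most $C\int_{|t|\leq4S}Y_n(dt)/(1+|t|)$, with
$C=C(A,K)$. The same integral for $Y$ is $o(\log S)$ in probability. Indeed, the
variables $2^{-j}Y[-2^j,2^j]$ tend to zero in probability by (\ref{eq:zero}),
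and they are bounded by $\sup_{j\geq0}2^{-j}\xi^*[-2^j,2^j]<\infty$. Hence, for
every large $S$, and $n$ large depending on $S$,
\begin{equation}\label{eq:El}
\EE\sum_l\1_{E_l}\geq p~.
\end{equation}

Now fix $J$ and $l$, let $e=v_l/|v_l|$, and write
$\Gamma=ye+\sqrt{d-a^2-y^2}\,W'$, where the unit vector $W'\perp e$ is
independent of $y$. For $s\in[1,S]$, let $\Phi_s$ replace $y$ with $y+s/|v_l|$
and keep $W'$. On $E_l$ we have $|y|\leq|a|+1$. So $\Phi_s$ changes the density
of $y$ by a factor $1+o(1)$, and the coefficient of $W'$ by a factor
$1+O(1/(d|v_l|))$. It follows that $\Phi_s$ acts by
\[ t_l\mapsto t_l+s~,\qquad
   t_k\mapsto(1+o(1))\,t_k+c_ks+o(1)\quad(k<l)~, \]
where $c_k=\<v_k,e\>/|v_l|\in[-1,1]$. All errors are uniform in $J,l,k,s$.

Suppose that $E_l$ holds, but $l$ is not a $\kappa$-leader after applying
$\Phi_s$. Then $|\Delta_k-(1-c_k)s|\leq3\kappa/2$ for some $k<l$, which forces
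$2\kappa<\Delta_k\leq3S$. For a given $k$, the set of such $s$ has measure at
most
\[ \log\frac{\Delta_k+3\kappa/2}{\Delta_k-3\kappa/2}\leq\frac{12\kappa}{\Delta_k} \]
with respect to $ds/s$. By (\ref{eq:harm}), these sets have total measure at
most $\frac12\log S$. Changing variables by $\Phi_s$ for each $l$, and using
(\ref{eq:El}), we obtain
\[ \int_1^S\EE\,\#\{\text{$\kappa$-leaders in $I+s$}\}\,\frac{ds}s
   \geq(1-o(1))\,\frac p2\log S~. \]
The $\kappa$-leaders are $\kappa$-separated, so $I+s$ contains at most
$1+\kappa^{-1}\mes I$ of them. Letting $n\to\infty$, we conclude that
\[ \int_1^S\PP\{Y(I+s)>0\}\,\frac{ds}s\geq c\log S~, \]
with $c>0$ independent of $S$. However, (\ref{eq:zero}) shows that
$\PP\{Y(I+s)>0\}$ tends to zero in Ces\`aro mean, and hence in logarithmic mean.
This contradiction proves (\ref{eq:near}).

\step{5} Let $G$ be a standard Gaussian vector in $\RR^d$, independent of $J$,
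and take for $W$ the direction of its component orthogonal to $x_J$. Put
$g_l=n\<x_l-x_J,G\>$. For $l\in V_R$ we have $n(1-\rho_l)\leq R^2/n$, whence
$t_l=(1+o(1))g_l+o(1)$, uniformly in $l\in V_R$, in probability. By
(\ref{eq:near}), $\sum_{l\in V_R}\delta_{g_l}$ converges in distribution to $Z$
in the double limit.

Given $J$, with probability at least $1/2$, at least half of the $g_l$,
$l\in V_R$, lie in $[-2R,2R]$. As $Z_n$ is tight, so is $|V_R|$. List the points
by increasing distance from $x_J$. Along a subsequence, the sizes $|V_R|$ and
the Gram matrices of the vectors $n(x_l-x_J)$, $l\in V_R$, converge in
distribution jointly for all integers $R$. The limiting matrices are nested, and
define a conditionally Gaussian sequence whose first term is $0$. The point
processes formed by the corresponding initial segments increase with $R$, and
converge in distribution to $Z$. This gives the stated form of $Z$.

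To approximate $\xi$ by cluster processes, we partition the configuration. Let
$G'$ be an independent copy of $G$, and cut $\RR$ into intervals of length $R^2$
with an independent uniform offset. Join $i$ and $j$ if $n|x_i-x_j|\leq R$ and
$n\<x_i,G'\>$, $n\<x_j,G'\>$ lie in the same interval. Let $\mathcal C$ be the
connected component of $J$.

For $r\leq R$, each $l\in V_r$ is joined to $J$ with probability at least
$1-r/R^2$. So, for fixed $r$, $\PP\{V_r\subset\mathcal C\}\to1$ in the double
limit. If $\mathcal C\not\subset V_{KR}$, a path from $J$ contains $K+1$ indices
$l\in V_{KR}$ with $n|\<x_l-x_J,G'\>|\leq R^2$. The upper limit of the
probability of this event is at most $\PP\{Z[-2R^2,2R^2]>K\}$, which is small
for large $K$. Thus $V_r\subset\mathcal C\subset V_{KR}$ with high probability,
and (\ref{eq:near}) shows that $\sum_{l\in\mathcal C}\delta_{g_l}\to Z$ in
distribution in the double limit.

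Consider the Gaussian cluster process of intensity $\lambda$ whose cluster is
$(n\<x_l,G\>)_{l\in\mathcal C}$, with the law of $\mathcal C$ reweighted by
$1/|\mathcal C|$. Given $\mathcal C$, the index $J$ is uniform in it. Hence this
process satisfies (\ref{eq:palm}) with $\sum_{l\in\mathcal C}\delta_{g_l}$ in
place of $Z$. By Lemma~\ref{l:lap}, a sequence of such processes converges to
$\xi$. They are infinitely divisible, and therefore so is $\xi$.

\step{6} It remains to prove the converse. By a diagonal argument, the set of
limits at level $a$ is closed, so it suffices to realise a Gaussian cluster
process of intensity $\lambda$. By Lemma~\ref{l:lap}, we may assume that the
size $k$ and the covariance take finitely many values, with rational
probabilities.

Take $M$ clusters with these frequencies, so that $n=M\,\EE k$, and assign
mutually orthogonal subspaces to them. In the $i$-th subspace choose a unit
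vector $e_i$, and vectors $u_{il}\perp e_i$ whose Gram matrix is the required
covariance. Use the points $(e_i+u_{il}/n)/|e_i+u_{il}/n|$. If $d$ is large
enough in terms of $n$, we may replace $\Theta$ with $G$. On bounded sets, the
points of $\xi_a$ are then
\[ n(\<e_i,G\>-a)+\<u_{il},G\>+O(1/n)~. \]
The first terms come from $M$ independent Gaussian samples, and tend to a
Poisson process of intensity $\lambda/\EE k$. The second terms are the required
independent clusters. \qed

\section{Proof of Theorem~\ref{t:any}}

A {\em slab} in $\RR^r\times\RR$ is a set $\{(y,t):\ell(y)\leq t<\ell(y)+w\}$,
where $\ell$ is affine and $w>0$. The following lemma is a form of the Venetian
blind construction \cite{D,F} in which the covering has multiplicity one.

\begin{lemma}\label{l:slabs}
Let $Q_0\subset\RR^r$ be a cube, $E\subset Q_0\times\RR$ a bounded Borel set,
and $\eps>0$. There are finitely many slabs whose indicators add up to $\1_E$ on
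$Q_0\times\RR$, except on a set of measure at most $\eps$.
\end{lemma}

\begin{proof}
In this situation we say that $E$ is {\em tiled with error $\eps$}. Errors add
when we take disjoint unions. Fix $\beta\in(0,1)$, and put $c=(\beta/3)^{2r}$
and $\beta'=(1+\beta)^r-1$.

First consider a box $E=Q\times[t_0,t_0+w)$, in coordinates for which
$Q=[-1,1]^r$. Form a sequence of affine functions, starting with the constant
$w$. For each of the $2r$ choices of $(i,\pm)$ in turn, pass from the current
constant $v$ to $v(1+\beta\pm y_i)/3$, and then to the constant $v\beta/3$. The
sequence is positive and non-increasing on $Q$, and ends with the constant $cw$.
At every $y\notin(1+\beta)Q$, some term is negative. Given $\eps'>0$, insert
convex combinations of consecutive terms, so that the resulting sequence
$v_0,v_1,\dots$ is still non-increasing on $Q$, and
\[ \min_j|v_j(y)|\leq\eps'~,\qquad y\in Q_0\setminus(1+\beta)Q~. \]

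Let $[\ell,v]$ be the set of $(y,t)$ with $t$ between $\ell(y)$ and
$\ell(y)+v(y)$. Choose integers $M_0=1,M_1,\dots$, each dividing the next.
Generation $0$ is the set $[t_0,v_0]$. To pass from generation $j$ to generation
$j+1$, replace each of its $M_j$ sets $[\ell,v_j/M_j]$ with
\[ \big[\ell+iv_j/M_{j+1},\ v_{j+1}/M_{j+1}\big]~,\qquad0\leq i<M_{j+1}/M_j~. \]
The last generation consists of slabs of total width $cw$. Over $Q$ they are
disjoint (up to boundaries) and lie in $E$, so they fill a subset $E'\subset E$
of measure $c\mes E$.

If the $M_j$ grow fast enough, then over $Q_0$ the last generation lies within
vertical distance $\eps'/M_j$ of generation $j$, for every $j$. Its section at
$y$ therefore has length at most $\min_j|v_j(y)|+2\eps'$, and also at most $cw$.
So $E'$ is tiled with error $\beta'\mes E'+3\eps'\mes Q_0$, which is at most
$2\beta'\mes E'$ for small $\eps'$.

Now let $E$ be any bounded Borel set of positive measure. Approximating it by a
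finite disjoint union of boxes, we find $E'\subset E$, with
$\mes E'\geq\frac c2\mes E$, that is tiled with error $3\beta'\mes E'$. Repeat
this for $E\setminus E'$, and so on. After $j$ rounds, $E$ is tiled with error
$(3\beta'+(1-c/2)^j)\mes E$. Take $\beta$ small and then $j$ large.
\end{proof}

\step{1} For a periodic configuration $\Lambda\subset\RR$, let
$\eta_\Lambda=\pm(\Lambda-u)$, where $u$ is uniform over a period and the sign
is fair and independent of $u$. Such processes approximate $\eta$. To see this,
form a period by concatenating many independent samples of $\eta$ on a long
interval, and use the law of large numbers and the symmetry of $\eta$.

It therefore suffices to prove the following. Given $\Lambda$ and an accuracy,
for every large odd $d$ there is $C$ such that, for all large $m$, some
configuration of at most $Cm$ points on $S^{d-1}$ yields $\eta_\Lambda$ to that
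accuracy. Indeed, $Cm\leq n$ for large $n$. The remaining points can be put at a
single location, which is seen in a bounded window with probability $O(1/m)$. A
diagonal argument then gives the theorem.

\step{2} Fix $\eps>0$, and let $d=2k+1$. For $1\leq i\leq k$, consider the great
circle
\[ \gamma_i(s)=e_{2i-1}\cos s+e_{2i}\sin s~, \]
where $e_1,\dots,e_d$ is the standard basis. Let $\Pi_i$ be its plane, $R_i$ the
length of the projection of $\Theta$ onto $\Pi_i$, and $\Theta_i'$ the
projection onto $\Pi_i^\perp$. For large $k$, $\max_iR_i>|a|$ with probability
at least $1-\eps$.

If $R_i>|a|$, the function $\<\gamma_i(s),\Theta\>$ crosses the level $a$ at two
points $s_{i,\pm}$, with derivatives $\pm b$, where $b=(R_i^2-a^2)^{1/2}$. Put
$y_{i,\pm}=\pm\Theta_i'/b$. Since $b^2+|\Theta_i'|^2=d-a^2$, the speed $b$ is a
function of $y=y_{i,\pm}$:
\[ b=b(y)=\sqrt{(d-a^2)/(1+|y|^2)}~. \]
Say that the crossing $(i,\pm)$ is {\em selected} if $y_{i,\pm}$ belongs to
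\[ A_i=\big\{y\in\Pi_i^\perp:\ \<y,e_d\>>0~,\ \
   b(y)\,|\mathrm{proj}_{\Pi_j}y|\leq|a|\ \text{ for all $j<i$}\big\}~. \]
The last condition says that $R_j\leq|a|$ for $j<i$. So, almost surely on the
event $\max_iR_i>|a|$, exactly one crossing is selected.

Let $h=2\pi/M$, where $M$ is a large integer, and put
$\tau_{i,\pm}=s_{i,\pm}/h$. By invariance under rotations of $\Pi_i$, the
variable $\tau_{i,\pm}\bmod1$ is uniform and independent of $\Theta_i'$. Hence
the law of $(y_{i,\pm},\tau_{i,\pm}\bmod1)$ on the event $R_i>|a|$ is absolutely
continuous, and depends neither on $M$ nor on the sign.

Choose cubes $Q_i\subset\Pi_i^\perp$ such that, with probability at least
$1-\eps$, every crossing has $y_{i,\pm}\in Q_i$. Split $A_i\cap Q_i$ into
finitely many Borel pieces $A$, on each of which $b$ is within a factor $1+\eps$
of a constant $b_A$. Tile each $A\times[0,1)$ by Lemma~\ref{l:slabs}, and add
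all the vertical integer translates of the slabs. Say that a slab constructed
for the $i$-th circle {\em covers} the crossing $(i,\pm)$ if it contains
$(y_{i,\pm},\tau_{i,\pm})$.

If the tiling errors are small enough, then, for every $M$, the following holds
with probability at least $1-3\eps$. There is a selected crossing, it is covered
by exactly one slab, and this slab belongs to the piece $A$ that contains its
$y$. No other crossing is covered, and all crossings have $y_{i,\pm}\in Q_i$.

\step{3} Fix a large $\mu$, and choose $M=M(m)$ so that $mh\to\mu$. Consider a
slab from the tiling of $A\times[0,1)$, where $A\subset A_i$. Let $w$ be its
width and $\ell(y)=z_0+\<z,y\>$ its lower boundary, with $z\in\Pi_i^\perp$.
Assign to it the unit vectors
\[ x=\sqrt{1-h^2|z|^2}\;\gamma_i\Big(h\Big(z_0+q+\frac p{\mu b_A}\Big)\Big)+hz~, \]
where $q$ runs over the integers modulo $M$ and $p$ over
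$\Lambda\cap[0,\mu b_Aw)$. All these vectors together form our configuration.
There are at most $Cm$ of them, with $C$ independent of $m$.

Let $m\to\infty$. For almost every $\Theta$, the number $m(\<x,\Theta\>-a)$ is
bounded only if the argument of $\gamma_i$ is within $O(h)$ of a crossing
$s_{i,\pm}$. There, with $y=y_{i,\pm}$ and $\tau=\tau_{i,\pm}$, Taylor's formula
gives
\[ m(\<x,\Theta\>-a)
   =\pm\frac{b(y)}{b_A}\Big(p-\mu b_A\big(\tau-q-\ell(y)\big)\Big)+o(1)~. \]
If $\mu$ is large, then, with probability at least $1-\eps$ for every $M$, no
crossing is within vertical distance $\mu^{-1/2}$ of the boundary of a slab of
its circle. Suppose that this event and the event at the end of Step~2 both
occur. Since $b$ is bounded below on each $Q_i$, only the slab that covers the
selected crossing contributes to a given bounded window. In that window our
process is, up to $o(1)$,
\[ \pm\frac{b(y)}{b_A}\,(\Lambda-\mu\sigma)~,\qquad
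   \sigma=b_A\big(\tau-q-\ell(y)\big)~, \]
where $q$ is the translate of the slab that contains $(y,\tau)$.

The variable $\sigma$ is defined whenever the selected crossing is covered
exactly once, and it is a function of $(i,y,\tau\bmod1)$ for that crossing. Its
law is thus absolutely continuous, and does not depend on $M$, on $\mu$, or on
the sign. By the Riemann--Lebesgue lemma, $\mu\sigma$ becomes uniform modulo the
period of $\Lambda$ as $\mu\to\infty$. Finally, $b(y)/b_A$ is within a factor
$1+\eps$ of $1$. Taking $\eps$ small, then $\mu$ large, and then $m$ large, we
obtain $\eta_\Lambda$ to any accuracy. \qed

\section{Some remarks}

\newcounter{remnr}
\def\rem{\addtocounter{remnr}{1}\vspace{2mm}\noindent{\bf\arabic{remnr}.} }

\rem The last remark of \cite{BSS} asks for the limits that can occur without
the separation condition. Theorem~\ref{t:erg} settles this for stationary
ergodic limits of intensity $\phi(a)$. Property (\ref{eq:df}) is the condition
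under which Diaconis and Freedman \cite{DF} showed that the projection is
globally Gaussian. Here it is deduced from the local behaviour.

\rem For the energy levels of disordered systems, convergence to the Poisson
process is known as the local REM property. It was conjectured by Bauke and
Mertens \cite{BM}, and proved for many models by Borgs, Chayes, Mertens and Nair
\cite{BCMN} and by Bovier and Kurkova \cite{BK1}. At levels that grow with the
system, Bovier and Kurkova \cite{BK2} found mixed Poisson and Poisson cluster
limits in the generalised random energy model. These works assume a particular
structure of the covariance. We do not know of earlier results that restrict the
ergodic limits of arbitrary configurations.

\rem Letting $d\to\infty$ in Theorem~\ref{t:gap} with $a=0$, we get a
second-order improvement of the union bound. For any centred Gaussian vector
$(g_1,\dots,g_n)$ with unit variances, $n\geq3$, and $0<t\leq1/n$,
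\[ \PP\Big\{\min_j|g_j|\leq t\Big\}\leq n\,\PP\{|g_1|\leq t\}-c\,(nt)^2~. \]
Kunisky \cite{Ku} conjectures that the left-hand side is largest for the
configuration in our Example. We do not prove this, and our constant $c$ is not
sharp.

\rem By (\ref{eq:palm}), the pair correlation measure $\EE\xi^0-\delta_0$ of a
limit as in Theorem~\ref{t:erg} is $\phi(a)\mes$ plus a mixture (possibly of
infinite mass) of centred Gaussian laws. So infinite divisibility is not
sufficient. For instance, a Poisson process of pairs $\{t,t+1\}$ with total
intensity $\phi(a)$ is not a limit at level $a$.

\rem Several of the tools are classical. Lemma~\ref{l:zones} uses the stopping
argument of Calder\'on and Zygmund. The description of infinite divisibility
through Palm measures is due to Kerstan and Matthes, see \cite{MKM}. Deducing
Poisson structure from invariance under the relative motion of points, as in
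(\ref{eq:three}), is an idea from the work of Davidson, Papangelou and
Kallenberg on line processes, see \cite{K}.

\rem Theorem~\ref{t:any} is a local, discrete analogue of Falconer's digital
sundial \cite{F}, a set whose projections are prescribed up to null sets in
almost every direction. The method goes back to Besicovitch and Davies \cite{D};
see \cite{CMT} for a non-linear version. To prescribe local statistics, one must
also control the multiplicity of the covering and the speed at which it is
traversed. The symmetry of $\eta$ is necessary when $a=0$, because $U$ and $-U$
have the same law.

\rem We have not classified the non-ergodic limits. Nor have we treated the
regime between Theorems~\ref{t:erg} and~\ref{t:any}, in which a fixed proportion
of the mean is lost. Since the set of limits is closed, the sine process is not
a limit at level $a$ when its intensity is sufficiently close to $\phi(a)$. Is
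it a limit for some smaller positive intensity?

\end{document}
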